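\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\calF}{\mathcal F}
\newcommand{\calE}{\mathcal E}
\newcommand{\calA}{\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Solution of linear ill-posed problems can require dictionaries of superpolynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dictionary methods solve a linear ill-posed problem by estimating the inner products of the solution with many atoms. We ask whether every operator admits a nearly minimax dictionary of polynomial size, if unlimited effort may be spent on choosing it. The answer is negative already for the $\ell_1$-ball in $\RR^n$, and the proof needs no complexity assumption. For an explicit operator with two eigenvalues, the minimax risk is $n^{-2/3+\epsilon}$ up to logarithms, while every dictionary with at most $n^{c\log n}$ atoms, random or not, has risk of order at least $n^{-1/2}$. A dictionary with $n^{C\log n}$ atoms breaks this barrier. For a second operator, small dictionaries attain only the square root of the minimax risk, which matches the known upper bound. For a third, no dictionary of quasi-polynomial size is minimax up to logarithms, and any fast nearly minimax estimator would solve tensor PCA far below the known algorithmic threshold.

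\vspace{2mm}
{\bf AMS Subject Classification}: Primary: 62C20. Secondary: 62G05, 68Q17.
\end{abstract}

\section{Introduction}

We study the recovery of a vector $f\in\RR^n$ from the observation
\begin{equation}\label{model}
y=Qf+\sigma\eta .
\end{equation}
Here $Q$ is a known invertible $n\times n$ matrix with some very small singular values, $\sigma$ is a known noise level and $\eta$ is a standard normal vector. The solution lies in the ball $\calF=\{f:\|f\|_1\le1\}$, the basic convex model of sparsity. The risk of an estimator and the minimax risk are
\[
R(\hat f)=\sup_{f\in\calF}\EE\|\hat f-f\|_2^2,\qquad R^*=\inf_{\hat f}R(\hat f).
\]

If $Q$ is diagonal, thresholding is nearly minimax. This is the principle behind the wavelet-vaguelette decomposition of Donoho \cite{donoho}. For a general $Q$, Pensky \cite{pensky} proposed to take an overcomplete dictionary $\varphi_1,\dots,\varphi_p$, solve $Q^T\psi_j=\varphi_j$, and pass the estimates $\psi_j^Ty$ of the inner products $\varphi_j^Tf$ to a weighted lasso. Her fast rates require a compatibility condition. Gupta and Pensky \cite{gp} address this by drawing the dictionary at random, and argue that a large dictionary is likely to represent the solution well. Their oracle inequality compares the estimator with the best expansion in the chosen dictionary. It does not say whether any dictionary of manageable size brings the risk close to $R^*$.

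Juditsky and Nemirovski \cite{jn1,jn2,jn3} choose the vectors $\psi_j$, which they call contrasts, by convex optimization. Their polyhedral estimates are nearly minimax for every operator when the signal set is, for example, an intersection of centered ellipsoids. For sets such as the $\ell_1$-ball they obtain near-optimality in the diagonal case, and in \cite{jn2} they state the design of better contrasts in the general case as an open problem. There was reason to expect a positive answer. For the prediction loss $\|Q(\hat f-f)\|_2^2$, Zhang \cite{zhang1,zhang2} found polynomial-time estimators that are minimax over $\calF$, up to logarithms, for every $Q$.

The closest negative results that we know concern exactly sparse vectors, which form a nonconvex set. Zhang, Wainwright and Jordan \cite{zwj} give a conditional lower bound for estimators with sparse output. Kelner, Koehler, Meka and Rohatgi \cite{kkmr} construct designs on which every preconditioned lasso fails. Hardness results for sections of the $\ell_1$-ball, such as \cite{bhatti}, treat the section as part of the input. They do not exclude that a good dictionary exists and is merely hard to find.

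We prove that a good dictionary of polynomial size need not exist. The operators below are fixed and known in advance, and the dictionary may depend on them in any way. Our first operator is built from the Walsh matrix. For it we determine the minimax rate, the rate of the best small dictionary, and the size $n^{\Theta(\log n)}$ at which the latter rate improves by a power of $n$. The second operator shows that the guarantee $\sqrt{R^*}$, which follows from \cite{jn1}, cannot be improved beyond logarithms by any polynomial number of contrasts. The third extends the obstruction, with a smaller loss, to much larger dictionaries, and conditionally to all fast algorithms.

Section~\ref{sec:method} defines the class of estimators and recalls the upper bound. Section~\ref{sec:main} states the theorems and the lemmas behind them. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:proofs} gives the proofs.

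\section{Dictionary estimators and a general upper bound}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $e_j$ for the coordinate vectors, and $1_V$ for the indicator of a set $V$. A number $\tau>0$ is fixed throughout. The letters $c,C$ denote positive constants that may change from line to line. They may depend on fixed parameters such as $\tau$, but not on the dimensions.

Given $p\ge n$ vectors $\psi_1,\dots,\psi_p\in\RR^n$, some of which may be zero, put
\begin{equation}\label{Omega}
\lambda=\sqrt{2(\tau+1)\log p},\qquad
\Omega=\{y:\ |\psi_j^Ty|\le\lambda\sigma\|\psi_j\|,\ j=1,\dots,p\}.
\end{equation}
Thus $y\in\Omega$ means that no atom is significant, and $\PP(\sigma\eta\notin\Omega)\le2p^{-\tau}$. The analysis in \cite{gp} rests on the event $\sigma\eta\in\Omega$.

Let $D\ge0$ be an integer with $9^D\le p^{\tau/2}$. We say that $\hat f$ belongs to the class $\calE(p,D)$ if, for some $\psi_1,\dots,\psi_p$, it coincides on $\Omega$ with a polynomial map of degree at most $D$. Outside $\Omega$ it is arbitrary. The vectors $\psi_j$ and the estimator may depend on $Q$, on $\sigma$, and on random variables independent of $y$.

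For example, consider the weighted lasso $\hat f=\Phi\hat\theta$, where $\Phi$ has columns $Q^T\psi_j$ and
\[
\hat\theta\in\arg\min_\theta\Big\{\tfrac12\|\Phi\theta-Q^{-1}y\|^2+\alpha\sum_j\|\psi_j\|\,|\theta_j|\Big\},\qquad\alpha\ge\lambda\sigma .
\]
By the optimality conditions, $\hat f=0$ on $\Omega$. Hence it belongs to $\calE(p,0)$ for every dictionary. So do thresholding in any frame, greedy algorithms that stop when no atom is significant, and refits on the selected atoms. The class $\calE(p,1)$ also contains the debiased versions of these rules and all linear estimators, such as spectral cut-off and ridge. Taking all $\psi_j=0$ gives arbitrary polynomials of degree $D$.

For upper bounds we use the Dantzig-type member of $\calE(p,0)$
\begin{equation}\label{dantzig}
\hat f\in\arg\min\{\|g\|_1:\ g\in\calF,\ y-Qg\in\Omega\},
\end{equation}
with $\hat f=0$ if the constraints are infeasible. Its error $\Delta=\hat f-f$ satisfies $\|\Delta\|_1\le2$ and, with probability at least $1-2p^{-\tau}$,
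\begin{equation}\label{tube}
|\psi_j^TQ\Delta|\le2\lambda\sigma\|\psi_j\|,\qquad j=1,\dots,p.
\end{equation}

The following argument is a special case of \cite[Section 3]{jn1}. Let $\omega=\max\{\|g\|_\infty:g\in\calF,\ \|Qg\|\le\sigma\}$. Testing $g$ against $-g$ gives $\omega^2\le CR^*$. By duality, there are $\psi_1,\dots,\psi_n$ with $\|e_j-Q^T\psi_j\|_\infty+\sigma\|\psi_j\|\le\omega$. Then \eqref{tube} yields $\|\Delta\|_\infty\le2\lambda\omega$. Since $\|\Delta\|^2\le\|\Delta\|_1\|\Delta\|_\infty$, every operator admits a dictionary with $n$ nonzero atoms for which
\begin{equation}\label{sqrt}
R(\hat f)\le C\sqrt{R^*\log p}+8p^{-\tau}.
\end{equation}

\section{Operators that defeat all small dictionaries}\label{sec:main}

All our operators have the same form. Put $\sigma=n^{-2}$. Let $X$ be a subspace of $\RR^n$, equipped with a norm $\|\cdot\|_X$ that comes from an inner product. Define $Q$ as the symmetric positive definite matrix such that
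\begin{equation}\label{form}
Qg=g\quad\text{for }g\in X^\perp,\qquad \|Qg\|=\sigma\|g\|_X\quad\text{for }g\in X .
\end{equation}
Denote the orthogonal projectors onto $X$ and $X^\perp$ by $P$ and $P^\perp$. The component $P^\perp f$ is observed almost exactly, so the difficulty lies in the section $K=X\cap\calF$.

For the first operator, let $s=2^\ell$, $N=s^2$ and $n=2N$. Let $H$ be the $N\times N$ Walsh matrix, with entries $s^{-1}(-1)^{x\cdot\xi}$ for $x,\xi\in\FF_2^{2\ell}$. It is symmetric and orthogonal. Fix $0<\delta<1/4$ and take
\[
X=\{(u,Hu):u\in\RR^N\},\qquad\|g\|_X=\|g\|/\varepsilon,\qquad\varepsilon=N^{\delta-1/2}.
\]
Explicitly,
\begin{equation}\label{walsh}
Q=I-\frac{1-\sigma/\varepsilon}{2}\begin{pmatrix}I&H\\H&I\end{pmatrix}.
\end{equation}

\begin{theorem}\label{th1}
For the operator \eqref{walsh} and all large $n$, the following hold.

a) $c\,n^{-2(1-\delta)/3}\le R^*\le C\,n^{-2(1-\delta)/3}\log^2n$.

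b) Every $\hat f\in\calE(p,D)$ has $R(\hat f)\ge c\,n^{-1/2}$, provided that
\begin{equation}\label{size}
(\tau+1)\log p\le\delta^2\log^2n,\qquad D\le\delta\log n .
\end{equation}
The order $n^{-1/2}$ is attained by \eqref{dantzig} with $p$ polynomial in $n$.

c) For an explicit dictionary with $\log p\le C\log^2n$, the estimator \eqref{dantzig} has $R(\hat f)\le n^{-1/2-c}$.
\end{theorem}

The hard signals are Dirac combs, the extremal vectors in the uncertainty principle of Donoho and Stark \cite{ds}. By a \emph{comb} we mean a vector $x\mapsto(-1)^{x\cdot\xi}1_V(x)$, where $V$ is an affine subspace of $\FF_2^{2\ell}$. There are $n^{\Theta(\log n)}$ combs, a fact used in \cite{blasiok} to bound the restricted isometry property of subsampled Walsh matrices. They are few enough to be identified by exhaustive search, but any one linear statistic detects only a fraction $n^{-c\log n}$ of them.

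A modification of \eqref{walsh} produces the largest gap that \eqref{sqrt} allows.

\begin{theorem}\label{th2}
For infinitely many $n$ there is an operator of the form \eqref{form} such that
\[
R^*\le C\,n^{-1/4}\log^4n,\qquad\inf_{\hat f\in\calE(p,D)}R(\hat f)\ge c\,n^{-1/8}
\]
whenever \eqref{size} holds with $\delta=1/16$. Thus the exponent $1/2$ in \eqref{sqrt} is optimal.
\end{theorem}

Part c) of Theorem~\ref{th1} might suggest that dictionaries of quasi-polynomial size always suffice. The next result shows that they do not.

\begin{theorem}\label{th3}
There are absolute constants $c_0,m_0>0$ with the following property. For all large $d$ and every even $m$ with $m_0\le m\le d^{1/5}$, there is an explicit operator of the form \eqref{form}, with two eigenvalues and $d^m\le n\le d^{Cm}$, such that:

a) If $\log p\le\sqrt d$ and $D\le d^{1/4}$, then every $\hat f\in\calE(p,D)$ has $R(\hat f)\ge e^{c_0m}R^*$.

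b) Let $\hat f$ be any estimator with $R(\hat f)\le e^{c_0m}R^*$. Put $r=m/2$ and let
\begin{equation}\label{tpca}
Y=d^{r/16}x^{\otimes r}+\Xi,\qquad x\in\{\pm d^{-1/2}\}^d,
\end{equation}
where $\Xi$ has independent standard normal entries. Then $x^{\otimes r}$ can be recovered from $Y$ within distance $1/10$, with probability at least $0.9$, using one call to $\hat f$ and $O(n)$ arithmetic operations and normal random variables.
\end{theorem}

Model \eqref{tpca} is tensor PCA \cite{rm}, and $n$ is polynomial in the size of $Y$. For fixed $r$, polynomial-time recovery is conjectured to require signal strength about $d^{r/4}$; see \cite{kwb}. If this conjecture holds for polynomial-size circuits, then no fast estimator of any kind is minimax within a constant factor for all operators, even after unlimited preprocessing of $Q$.

The lower bounds for $\calE(p,D)$ all come from one lemma. Its proof combines a union bound with the low-degree likelihood ratio calculation described in \cite{kwb}.

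\begin{lemma}\label{lem1}
Consider a sequence of problems \eqref{model} with $n\to\infty$. Let $f$ be a random element of $\calF$ with $\EE f=0$ and $B^2/8\le\|f\|^2\le B^2$. Let $z=Qf/\sigma$, and let $z'$ be an independent copy of $z$. Suppose that $\EE(z^Tz')^k\le\gamma^k$ for an even $k$, where $\gamma\to0$. If
\[
p^{\tau+1}\le\gamma^{-k/2}\qquad\text{and}\qquad2D\le k,
\]
then, for large $n$, every $\hat f\in\calE(p,D)$ has $R(\hat f)\ge B^2/20$. Moreover, for any $\psi_1,\dots,\psi_p$, some value of $f$ satisfies $|\psi_j^TQf|\le\sigma\|\psi_j\|$ for all $j$.
\end{lemma}

By the last assertion, our lower bounds also apply to the square of the risk bound for polyhedral estimates in \cite[Proposition 2.1]{jn1}, for every contrast matrix with $p$ columns.

The upper bounds on $R^*$ use the classical least squares estimator on a net.

\begin{lemma}\label{lem2}
Let $Q$ have the form \eqref{form}. Suppose that $\|g\|\le a_1\|g\|_X+a_2\|g\|_1$ on $X$. Suppose also that, for some $h\ge1$, the set $K$ contains a $\sqrt h$-net for $\|\cdot\|_X$ with at most $e^h$ points. Then $R^*\le C(a_1^2h+a_2^2+n^{-2})$.
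\end{lemma}

The last lemma describes the set $K_0=\{u\in\RR^N:\|u\|_1\le1,\ \|Hu\|_1\le1\}$. Part a) is Maurey's empirical method, as used by Rudelson and Vershynin \cite{rv}. Part b) follows the usual route of inverse theorems in additive combinatorics and relies on the theorem of Gowers, Green, Manners and Tao \cite{ggmt}.

\begin{lemma}\label{lem3}
a) For each $t\ge1$, the set $K_0$ can be partitioned into at most $\exp(Ct^2\log^2N)$ sets of squared Euclidean diameter at most $1/(st)$.

b) If $u\in K_0$ and $\|u\|^2=1/(st)$, then $t\ge1$, and some comb $\chi$ satisfies $|\chi^Tu|\ge(2t)^{-C}s^{-1/2}\|\chi\|$.
\end{lemma}

Taking $m\asymp\log d$ in Theorem~\ref{th3}, and then $d=m^{4j+4}$, expresses its conclusion in terms of $n$.

\begin{corollary}\label{cor}
There is a sequence of operators for which every $\hat f\in\calE(p,D)$ with $\max(\log p,D)\le e^{c\sqrt{\log n}}$ has $R(\hat f)\ge e^{c\sqrt{\log n}}R^*$. For each integer $j\ge1$, there is a sequence for which every $\hat f\in\calE(p,D)$ with $\max(\log p,D)\le\log^jn$ has $R(\hat f)\ge n^{c/\log\log n}R^*$.
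\end{corollary}

\section{Discussion}\label{sec:discussion}

Compatibility conditions are not the only obstacle to solving general ill-posed problems with dictionaries. Our lower bounds hold whether or not the dictionary satisfies them. They are consistent with oracle inequalities for the weighted lasso: for our operators, the right-hand side of any such inequality must be large at some $f\in\calF$. Together with \cite{zhang1}, they also show that recovery over the $\ell_1$-ball behaves differently from prediction.

The results have limits. The operators were designed for the purpose, and particular operators, such as convolutions, may well admit good small dictionaries. The classes $\calE(p,D)$ need not contain the lasso tuned below the noise level or by cross-validation. Such rules are covered only by the reduction in Theorem~\ref{th3}. That reduction gives the factors in Corollary~\ref{cor} for all polynomial-size circuits only if tensor PCA remains hard when its order grows.

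Two questions remain open. The first is whether the dictionary of all combs attains the minimax rate for \eqref{walsh}; we prove only that it gains a power of $n$. The second is whether some operator forces a loss of $n^c$ on all dictionaries with $\exp(n^c)$ atoms.

\section{Proofs}\label{sec:proofs}

{\bf Proof of Theorem \ref{th1}.}
a) Put $t=N^{(1-4\delta)/6}$, so that
\begin{equation}\label{balance}
\varepsilon^2t^2=1/(st)=N^{-2(1-\delta)/3}.
\end{equation}
If $(u,Hu)\in K$, then $u\in K_0$. By Lemma~\ref{lem3}a), $K$ splits into $\exp(Ct^2\log^2N)$ sets of squared $\|\cdot\|_X$-diameter at most $2t^2$. Choose a point in each. Lemma~\ref{lem2} with $a_1=\varepsilon$, $a_2=0$ and $h=Ct^2\log^2N$ gives the upper bound.

For the lower bound, let $t_0\in(t/2,t]$ be a power of two. Write $H=H_1\otimes H_2$ with Walsh matrices of orders $t_0^2$ and $N/t_0^2$. Let $V$ be a subspace of half dimension in the index space of $H_2$. Then $|V|=s/t_0$ and $H_21_V=1_{V^\perp}$. The vectors $(u,Hu)$ with $u=w\otimes1_V$, $w\in\RR^{t_0^2}$, form a subspace of $X$ of dimension $t_0^2$, and each has at most $2st_0$ nonzero entries. Hence $\calF$ contains the ball of squared radius $1/(2st_0)$ in this subspace. The noise level there is $\varepsilon$. The standard lower bound for a Euclidean ball gives $R^*\ge c\min\{\varepsilon^2t_0^2,1/(st_0)\}$, and \eqref{balance} applies.

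b) Let $A$ be a uniformly random $\ell\times\ell$ matrix over $\FF_2$, and let $V=\{(x,Ax):x\in\FF_2^\ell\}$. Then $|V|=s$ and $H1_V=1_{V^\perp}$. For an independent copy $V'$ we have $|V\cap V'|=|\ker(A-A')|$. There are at most $4\cdot2^{j(\ell-j)}$ subspaces of $\FF_2^\ell$ of dimension $j$, and each lies in this kernel with probability $2^{-j\ell}$. Therefore, for even $k$,
\begin{equation}\label{overlap}
\EE|V\cap V'|^k\le4\sum_{j\ge0}2^{jk-j^2}\le4\cdot2^{k^2/4}\sum_{i\in\mathbb Z}2^{-i^2}\le9\cdot2^{k^2/4}.
\end{equation}

Take $f=\pm(1_V,1_{V^\perp})/(2s)$ with an independent random sign. Then $f\in K$, $\|f\|^2=1/(2s)$ and $|z^Tz'|=N^{-2\delta}|V\cap V'|/2$. Set
\begin{equation}\label{kgamma}
k=2\lfloor2\delta\log_2N\rfloor,\qquad\gamma=N^{-\delta}.
\end{equation}
Since $2^{k/4}\le N^\delta$, inequality \eqref{overlap} gives $\EE(z^Tz')^k\le9\cdot2^{-k}\gamma^k\le\gamma^k$. For large $n$, condition \eqref{size} implies $p^{\tau+1}\le\gamma^{-k/2}$ and $2D\le k$. Lemma~\ref{lem1} yields $R(\hat f)\ge1/(40s)$.

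For the matching upper bound, use \eqref{dantzig} with the vectors $P^\perp e_i$, padded with zeros to $p=\lceil n^{1+1/\tau}\rceil$. Under \eqref{tube} we have $\|P^\perp\Delta\|_\infty\le2\lambda\sigma$, so $\|P^\perp\Delta\|_1\le2\lambda/n\le1$. Hence
\begin{equation}\label{err}
P\Delta=3(u,Hu)\ \text{ with }u\in K_0,\qquad\|\Delta\|^2\le18\|u\|^2+4\lambda^2/n^2 .
\end{equation}
By Lemma~\ref{lem3}b), $\|u\|^2\le1/s$. The failure of \eqref{tube} contributes at most $8p^{-\tau}$ to the risk.

c) Use the vectors $P^\perp e_i$ together with $(\chi,H\chi)$ for all combs $\chi$. Then $\log p\asymp\log^2n$ and $\lambda\le C\log n$. Under \eqref{tube}, relations \eqref{err} still hold. In addition, $|\chi^Tu|\le\lambda\varepsilon\|\chi\|$ for every comb. Lemma~\ref{lem3}b) now gives
\[
\|u\|^2\le2s^{-1}(\lambda\varepsilon\sqrt s)^{1/C}=2s^{-1}(\lambda N^{\delta-1/4})^{1/C}.
\]
Since $\delta<1/4$, the claim follows.

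\bigskip\noindent
{\bf Proof of Theorem \ref{th2}.}
Let $N$ be a power of $2^8$. Keep $s,\varepsilon,t$ as above with $\delta=1/16$, so that $t=N^{1/8}$. For a list $J=(x_1,\dots,x_{st})$ of points of $\FF_2^{2\ell}$, write $u_J=(u_{x_1},\dots,u_{x_{st}})$. Put $n=2N+st$ and
\[
X=\{g(u):u\in\RR^N\},\qquad g(u)=\big(u,\ Hu,\ (s/t)u_J\big),\qquad\|g(u)\|_X=\|u\|/\varepsilon .
\]
We need a list with two properties. Draw the $x_i$ independently and uniformly.

First, let $\Gamma$ be the matrix with entries $(-1)^{x_i\cdot\xi}$. The restricted isometry theorem for bounded orthonormal systems (\cite{rv}, \cite[Theorem 12.31]{fr}) states that, with probability tending to one, $\|\Gamma w\|^2\le2st\|w\|^2$ for all $w$ with at most $c\,st/\log^4N$ nonzero entries. Splitting an arbitrary $w$ into blocks of this size, in decreasing order of magnitude, gives
\begin{equation}\label{rip}
\|\Gamma w\|\le C\big(\sqrt{st}\,\|w\|+\|w\|_1\log^2N\big).
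\end{equation}

Second, call a subspace $V=\{(x,Ax)\}$ \emph{typical} if it contains between $t/2$ and $2t$ entries of $J$. For each $V$ this count is binomial with mean $t$, so $V$ is typical with probability at least $1-4/t$. By Markov's inequality, with probability at least $1-8/t$, at least half of these subspaces are typical. Fix a list for which this holds and \eqref{rip} holds.

The third block of $g=g(u)$ equals $\Gamma Hu/t$, and $\|Hu\|_1\le\|g\|_1$. By \eqref{rip}, the first hypothesis of Lemma~\ref{lem2} holds with $a_1=C\varepsilon\sqrt{s/t}$ and $a_2=Ct^{-1}\log^2N$. As before, Lemma~\ref{lem3}a) gives the second with $h=Ct^2\log^2N$. By \eqref{balance}, $a_1^2h\le Ct^{-2}\log^2N$. Thus $R^*\le Ct^{-2}\log^4N$.

Now let $V$ be uniform among the typical subspaces and take $f=\pm g(1_V)/(4s)$. Then
\[
\|f\|_1\le1,\qquad\frac1{32t}\le\|f\|^2\le\frac1{4t},\qquad|z^Tz'|=\frac{N^{-2\delta}|V\cap V'|}{16}.
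\]
Restricting to typical subspaces multiplies the bound \eqref{overlap} by at most four. Hence Lemma~\ref{lem1} applies with the parameters \eqref{kgamma} and gives $R(\hat f)\ge1/(80t)$. Finally, $t\asymp n^{1/8}$.

\bigskip\noindent
{\bf Proof of Theorem \ref{th3}.}
The subspace will consist of locally consistent signed measures, in the spirit of the relaxations of Sherali and Adams \cite{sa}.

\medskip\noindent
{\it Step 1: the operator.}
By \cite{bcwz}, for $2^{-m}\le\epsilon\le1/3$ there is a multilinear polynomial of degree at most $C\sqrt{m\log(1/\epsilon)}$ that is within $\epsilon$ of $\xi_1\cdots\xi_m$ on $\{0,1\}^m$. By multilinearity, the same bound holds on $[0,1]^m$. Put $\theta=e^{-c_0m}$, where $c_0\in(0,1/3)$ is so small that degree $m/20$ suffices for the error $\theta^2$.

Fix an integer $b$ with $2/b+6/\sqrt b\le c_0/2$. Fix a finite subset $U=-U$ of the unit ball of $\RR^b$ whose convex hull contains the ball of radius $(1+1/b)^{-1}$. Let $\calA$ be a family of $b\times d$ matrices with entries $\pm b^{-1/2}$, such that the entries of a uniformly chosen member are centered and four-wise independent. Cubic polynomials over a binary field give such a family with $|\calA|\le(2bd)^4$.

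A tensor $T\in(\RR\oplus\RR^d)^{\otimes m}$ splits into orthogonal components $T_I\in(\RR^d)^{\otimes I}$, $I\subseteq\{1,\dots,m\}$. For $A=(A_1,\dots,A_m)\in\calA^m$, let $\tilde A=\bigotimes_i{\rm diag}(1,A_i)$. Consider all pairs $(T,\mu)$, where $\mu=(\mu_A)$ is a family of signed measures on $U^m$ satisfying
\begin{equation}\label{cons}
\sum_{u\in U^m}\mu_A(u)\,(1,u_1)\otimes\dots\otimes(1,u_m)=\tilde AT\qquad\text{for all }A\in\calA^m.
\end{equation}
Write $|\mu|$ for the average of $\|\mu_A\|_1$ over $A$.

Put $r=m/2$ and $M=\binom mr d^r$, and let $v=2^{-m/2}(T_I)_{|I|=r}\in\RR^M$. To $(T,\mu)$ associate a vector $g$ with two blocks. The first is $v/\sqrt M$. The second lists the numbers $\mu_A(u)/(|\calA|^mM^2)$, each repeated $M^2$ times. The second block has $\ell_1$-norm $|\mu|$ and Euclidean norm at most $|\mu|/M$. These vectors $g$ form a subspace $X\subset\RR^n$, where $n=M+M^2|\calA|^m|U|^m$ lies between $d^m$ and $d^{Cm}$. Set
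\[
\|g\|_X=\sqrt{ML}\,\|g\|,\qquad L=d^{m/16}.
\]

\medskip\noindent
{\it Step 2: two norm inequalities.}
Let $w=(w_0,\dots,w_d)$ have coordinates in a Euclidean space, and let $Z=\|{\rm diag}(1,A_1)w\|^2$ with $A_1$ uniform on $\calA$. Four-wise independence gives $\EE Z=\|w\|^2$ and
\[
{\rm Var}\,Z=\frac2b\sum_{i,j\ge1,\ i\ne j}\langle w_i,w_j\rangle^2\le\frac2b\|w\|^4.
\]
By H\"older's inequality, $\EE\sqrt Z\ge(\EE Z)^{3/2}(\EE Z^2)^{-1/2}\ge e^{-1/b}\|w\|$. Applying this to the $m$ factors in turn, we obtain
\begin{equation}\label{flat}
\|T\|\le e^{m/b}\,\EE_A\|\tilde AT\|.
\end{equation}

Write $\xi_i=(1+u_i^Tu_i')/2\in[0,1]$. By \eqref{cons},
\begin{equation}\label{and}
2^{-m}\|\tilde AT\|^2=\sum_{u,u'}\mu_A(u)\mu_A(u')\,\xi_1\cdots\xi_m\le\|\mu_A\|_1^2.
\end{equation}
In particular, $\mu$ determines $T$. Thus $\Lambda g=(T_I)_{|I|\le m/20}$ is a well-defined linear map on $X$, of rank at most $q=2^md^{m/20}$.

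Suppose that $\Lambda g=0$. Then, for $|I|\le m/20$,
\[
\sum_{u,u'}\mu_A(u)\mu_A(u')\prod_{i\in I}u_i^Tu_i'=\Big\|\Big(\bigotimes_{i\in I}A_i\Big)T_I\Big\|^2=0.
\]
We may therefore subtract the polynomial of Step 1 from $\xi_1\cdots\xi_m$ without changing the sum in \eqref{and}. This bounds the sum by $\theta^2\|\mu_A\|_1^2$. Combining these bounds with \eqref{flat}, $|\mu|\le\|g\|_1$ and $M^{-1/2}\le\theta$, we get
\begin{equation}\label{widths}
\sqrt M\|g\|\le2e^{m/b}\|g\|_1\ \text{ on }X,\qquad
\sqrt M\|g\|\le2\theta e^{m/b}\|g\|_1\ \text{ on }\ker\Lambda .
\end{equation}

\medskip\noindent
{\it Step 3: the minimax risk.}
By the volume argument, the symmetric convex set $\Lambda K$ is covered by at most $(3/\theta)^q$ translates of $\theta\Lambda K$ centered in $\Lambda K$. Choose a preimage $g_0\in K$ of each center. For each $g\in K$, some $g_0$ then satisfies $g-g_0=\theta g_1+g_2$, where $g_1\in K$, $\Lambda g_2=0$ and $\|g_2\|_1\le3$. By \eqref{widths},
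\[
\|g-g_0\|_X^2\le h:=64L\theta^2e^{2m/b}.
\]
For large $d$ we have $h\ge q\log(3/\theta)$, because $L/q=(d^{1/80}/2)^m$. Lemma~\ref{lem2} with $a_1=(ML)^{-1/2}$ and $a_2=0$ gives
\begin{equation}\label{Rstar}
R^*\le C\theta^2e^{2m/b}/M.
\end{equation}

\medskip\noindent
{\it Step 4: the hard signals.}
For $w\in\RR^b$, put $\rho(w)=(1+1/b)\max(1,\|w\|)$. The vector $w/\rho(w)$ is the mean of a probability measure $\nu$ on $U$. Hence
\[
\nu_w(u)=\frac{1+\rho(w)}2\,\nu(u)+\frac{1-\rho(w)}2\,\nu(-u)
\]
has total mass one, first moment $w$, and $\|\nu_w\|_1\le\rho(w)$. For a unit vector $x$, the variance bound of Step 2 gives $\EE\rho(A_1x)\le(1+1/b)(1+\sqrt{2/b})\le e^{3/\sqrt b}$.

Let $\alpha=e^{-3m/\sqrt b}/2$ and $\beta=2^{-m}\binom mr\in[1/(m+1),1]$. The pair
\[
T=\alpha(1,x)^{\otimes m},\qquad\mu_A=\alpha\,\nu_{A_1x}\otimes\dots\otimes\nu_{A_mx}
\]
satisfies \eqref{cons}. It has $|\mu|\le1/2$ and $\|v\|=\alpha\sqrt\beta\le1/2$, so the associated vector $f_x$ belongs to $K$. Put $B^2=2\alpha^2\beta/M$. The first block of $f_x$ has squared norm $B^2/2$, and the second has squared norm at most $M^{-2}\le B^2/2$. By \eqref{Rstar} and the choice of $b$, if $m_0$ is large, then
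\begin{equation}\label{gap}
B^2/R^*\ge c\,e^{3c_0m/2}/(m+1)\ge10^4e^{c_0m}.
\end{equation}

\medskip\noindent
{\it Step 5: part a).}
Take $f=\pm f_x$ with a random sign and $x$ uniform on $\{\pm d^{-1/2}\}^d$. Then $|z^Tz'|\le L(|x^Tx'|^r+1/M)$. Put $k=2\lfloor\sqrt d/m\rfloor$, so that $kr\le\sqrt d$. Khintchine's inequality gives $(\EE|x^Tx'|^{kr})^{1/k}\le(kr/d)^{r/2}\le d^{-m/8}$. Therefore
\[
\big(\EE(z^Tz')^k\big)^{1/k}\le2d^{-m/16}\le\gamma:=d^{-m/20}.
\]
For large $d$ we have $\log\gamma^{-k/2}\ge\sqrt d\,(\log d)/40\ge(\tau+1)\sqrt d$ and $k\ge2d^{1/4}$. Lemma~\ref{lem1} and \eqref{gap} prove a).

\medskip\noindent
{\it Step 6: part b).}
Since $\alpha\sqrt{\beta L}\le d^{r/16}$, rescaling $Y$ and adding noise produces an observation $Y'$ of the form \eqref{tpca} with signal strength $\alpha\sqrt{\beta L}$. Generate independent standard normal tensors $\Xi_I$, $|I|=r$, and let $\bar\Xi$ be their average. The tensors
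\[
\binom mr^{-1/2}Y'+\Xi_I-\bar\Xi
\]
are independent and normal, with identity covariance and mean $\alpha\sqrt L\,2^{-m/2}x^{\otimes r}$. Together they have the law of the first block of $y/\sigma$ under $f_x$. Fill the second block with pure noise. Its true mean has squared norm at most $L/M\to0$, so this changes the law by $o(1)$ in total variation.

Apply $\hat f$, average the $\binom mr$ tensors in its first block, and multiply by $2^{m/2}\sqrt M/\alpha$. The result $\hat T$ satisfies $\|\hat T-x^{\otimes r}\|^2\le2\|\hat f-f_x\|^2/B^2$. By \eqref{gap} and Markov's inequality, $\PP(\|\hat T-x^{\otimes r}\|>1/10)\le0.02+o(1)$.

\bigskip\noindent
{\bf Proof of Lemma \ref{lem1}.}
Let $\EE$ refer to the model with the random signal $f$, and $\EE_0$ to the model with signal zero. Put
\[
\rho=\EE_0\|\hat f\|^2+\EE\|\hat f-f\|^2\le2R(\hat f).
\]
It suffices to prove $\rho\ge B^2/10$ conditionally on the randomness of the estimator. We may thus assume that the $\psi_j$ are fixed, that $\hat f=\pi$ on $\Omega$ for a fixed polynomial map $\pi$ of degree at most $D$, and that $\rho\le B^2$. All limits below are uniform in the estimator.

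For a unit vector $e$,
\[
\PP(|e^Tz|>1)\le\langle e^{\otimes k},\EE z^{\otimes k}\rangle\le\|\EE z^{\otimes k}\|=\big(\EE(z^Tz')^k\big)^{1/2}\le p^{-\tau-1}.
\]
A union bound proves the last assertion of the lemma. It also gives
\[
\PP(y\notin\Omega)\le p^{-\tau}+2p\,e^{-(\lambda-1)^2/2}\le p^{-\tau}(1+2e^\lambda).
\]
Since $9^D\le p^{\tau/2}$ and $p\ge n$, both $9^D\PP(y\notin\Omega)$ and $9^D\PP_0(y\notin\Omega)$ tend to zero.

Gaussian hypercontractivity, applied to each coordinate, gives $(\EE_0\|\pi\|^4)^{1/2}\le3^D\EE_0\|\pi\|^2$. By the Cauchy--Schwarz inequality,
\[
\EE_0\|\pi\|^2\le\rho+3^D\,\PP_0(y\notin\Omega)^{1/2}\,\EE_0\|\pi\|^2 .
\]
Hence $\EE_0\|\pi\|^2\le2B^2$ for large $n$.

Let $L_z^j$ be the projection in $L_2(\PP_0)$ of the likelihood ratio $\exp(z^Ty/\sigma-\|z\|^2/2)$ onto polynomials of degree at most $j$. The Hermite expansion gives $\EE_0L_z^jL_{z'}^j=\sum_{i\le j}(z^Tz')^i/i!$. The mean of a polynomial of degree at most $j$ under the signal $f$ is its inner product with $L_z^j$. Also, $\EE|z^Tz'|^i\le\gamma^i$ for $i\le k$. Averaging over $f$ and using the Cauchy--Schwarz inequality, we find
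\begin{align*}
\EE\|\pi\|^2&\le(\EE_0\|\pi\|^4)^{1/2}\Big(\sum_{i\le2D}\frac{\EE(z^Tz')^i}{i!}\Big)^{1/2}\le2\cdot3^De^{\gamma/2}B^2,\\
\EE f^T\pi&\le(\EE_0\|\pi\|^2)^{1/2}\Big(\sum_{i\le D}\frac{\EE[f^Tf'(z^Tz')^i]}{i!}\Big)^{1/2}\le\sqrt{2(e^\gamma-1)}\,B^2 .
\end{align*}
In the second line, the term with $i=0$ vanishes because $\EE f=0$. Since $\EE\|\hat f\|^2\le4B^2$, it follows that
\[
\EE f^T\hat f\le\EE f^T\pi+B\,\big(\EE\|\hat f-\pi\|^2\big)^{1/2}\,\PP(y\notin\Omega)^{1/2}\le o(1)B^2.
\]
Consequently, $\rho\ge\EE\|f\|^2-2\EE f^T\hat f\ge(1/8-o(1))B^2$.

\bigskip\noindent
{\bf Proof of Lemma \ref{lem2}.}
Let $f_1$ minimize $\|P^\perp(y-g)\|$ over $g\in\calF$, and put $\Delta=f-f_1$. Then $\|P^\perp\Delta\|\le2\sigma\|P^\perp\eta\|$. The event $G=\{2\sigma\sqrt n\|P^\perp\eta\|\le1\}$ has probability at least $1-4n^{-2}$. On $G$ we have $\|P^\perp\Delta\|_1\le1$, so $P\Delta\in3K$.

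The vector $w=(Py-QPf_1)/\sigma$ equals $QP\Delta/\sigma+P\eta$, and $P\eta$ is independent of $(f_1,G)$. Dilate the net by the factor three, and let $\hat g$ minimize $\|w-Qg/\sigma\|$ over it. On $G$, let $g_0$ be a point of the dilated net with $\|g_0-P\Delta\|_X\le3\sqrt h$. Then
\[
\|\hat g-P\Delta\|_X^2\le\|g_0-P\Delta\|_X^2+2\zeta\|\hat g-g_0\|_X.
\]
Here, given $P^\perp\eta$, the variable $\zeta$ is the largest absolute value of at most $e^h$ standard normal variables, so $\EE\zeta^2\le Ch$. By the triangle inequality, $\|\hat g-P\Delta\|_X\le3\sqrt h+2\zeta$.

Set $\hat f=f_1+\hat g$. On $G$ we have $\|\hat g-P\Delta\|_1\le6$, and hence
\[
\|\hat f-f\|\le a_1(3\sqrt h+2\zeta)+6a_2+2\sigma\|\eta\|.
\]
Outside $G$ the error is at most five. Taking second moments proves the lemma.

\bigskip\noindent
{\bf Proof of Lemma \ref{lem3}.}
a) Let $u\in K_0$ and $w=Hu$. Since $u=Hw$ and $\|w\|_1\le1$, the vector $u$ is the mean of a random vector with values in $\{0,\pm He_1,\dots,\pm He_N\}$. Its entries are bounded by $1/s$. Let $\bar u$ be the average of $j=\lceil32t^2\log(3N)\rceil$ independent copies. By Hoeffding's inequality,
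\[
\PP\big(\|\bar u-u\|_\infty>1/(4st)\big)\le2N\exp(-j/(32t^2))<1.
\]
Assign to each $u$ an average within this distance of it. There are at most $(2N+1)^j$ possible averages. If $u$ and $u'$ receive the same one, then $\|u-u'\|^2\le\|u-u'\|_1\|u-u'\|_\infty\le1/(st)$.

b) Again let $w=Hu$. Both $\|u\|_\infty$ and $\|w\|_\infty$ are at most $1/s$. Thus $\|u\|^2\le1/s$, that is, $t\ge1$. Let $S=\{x:|u_x|\ge1/(2st)\}$, and let $u1_S$ denote the entrywise product. The entries outside $S$ contribute at most $1/(2st)$ to $\|u\|^2$. Hence
\[
\|u1_S\|^2\ge1/(2st),\qquad s/(2t)\le|S|\le2st .
\]
Let $q_S$ be the number of quadruples in $S^4$ with sum zero. Orthogonality of characters gives $\|H(u1_S)\|_4^4\le s^{-6}q_S$. Also, $\|w\|_{4/3}\le s^{-1/4}$. By H\"older's inequality,
\[
1/(2st)\le\|u1_S\|^2=w^TH(u1_S)\le s^{-7/4}q_S^{1/4}.
\]
Therefore $q_S\ge s^3/(2t)^4\ge|S|^3/(2t)^7$.

The Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{tv} states that, if $q_S\ge|S|^3/a$ with $a\ge2$, then some $S'\subseteq S$ has $|S'|\ge a^{-C}|S|$ and $|S'+S'|\le a^C|S'|$. The theorem of \cite{ggmt} states that a nonempty subset $S'$ of a binary vector space with $|S'+S'|\le a'|S'|$ is covered by at most $2(a')^{12}$ cosets of a subspace of size at most $|S'|$. Together they give an affine subspace $V$ with
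\[
|V|\le2st,\qquad|V\cap S|\ge(2t)^{-C}s.
\]
By the definition of $S$, and with a larger $C$,
\[
(2t)^{-C}s^{-1}\le\|u1_V\|^2=w^TH(u1_V)\le\|H(u1_V)\|_\infty=s^{-1}\max_\xi\Big|\sum_{x\in V}(-1)^{x\cdot\xi}u_x\Big|.
\]
The maximizing $\xi$ defines a comb $\chi$ with $|\chi^Tu|\ge(2t)^{-C}$ and $\|\chi\|\le\sqrt{2st}$. This proves the lemma.

\end{document}
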